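# Renormings for Which Lipschitz Regularizations Determine Mosco Convergence

Claude

*Autonomous unpublished manuscript*

We characterize the Banach spaces, separable or not, that can be renormed so that pointwise convergence of the Lipschitz regularizations of convex functions implies Mosco convergence. The condition involves only the weak\* and Mackey topologies of the dual ball. If that ball is descriptive, in particular if the space is weakly compactly generated, such a norm exists exactly when there is a continuous weak Hadamard smooth bump function. On these spaces, for every bornology, a continuous smooth bump yields a smooth norm. In contrast with slice convergence, there is a Hilbert generated space with no such norm although each of its separable subspaces has one. We also show that the three-space property for these renormings holds over a given quotient exactly when the quotient has the Schur property. As a by-product, being strongly weakly compactly generated is not a three-space property.

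## INTRODUCTION

Let $(X,\|\cdot\|)$ be a real Banach space, and write $\Gamma(X)$ for its proper lower semicontinuous convex functions. A sequence $f_n\in\Gamma(X)$ *converges Mosco* to $f\in\Gamma(X)$ if the following hold at each $x\in X$.

(M1) Some sequence $x_n\to x$ satisfies $\limsup_n f_n(x_n)\le f(x)$.

(M2) Every sequence $x_n$ converging weakly to $x$ satisfies $\liminf_n f_n(x_n)\ge f(x)$.

See [BV1] for nets and for the related notions of Wijsman and slice convergence. Condition (M2) ranges over all weakly convergent sequences, so one would like a pointwise test in its place. A natural one uses the Lipschitz regularizations
$$f(x,\mu)=\inf\{f(z)+\mu\|x-z\|:z\in X\}.$$
We call $\|\cdot\|$ a *Mosco norm* if a net $f_\alpha$ converges Mosco to $f$ whenever $f_\alpha(\cdot,\mu)\to f(\cdot,\mu)$ pointwise for all $\mu>d(0,\operatorname{dom}f^*)$.

Borwein and Vanderwerff proved that a norm has this property exactly when the weak\* topology and the Mackey topology $\tau$ agree on its dual sphere [BV2, Corollary 4.5]. These are also the norms for which Wijsman convergence of convex sets implies Mosco convergence [BV1]. The same statements hold for slice convergence, with the norm topology in place of $\tau$.

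Mosco and slice convergence do not depend on the choice of equivalent norm. The scope of the test is therefore a renorming problem: *which spaces admit such a norm?*

For slice convergence this is well understood. A weakly compactly generated (WCG) space admits a suitable norm exactly when it is Asplund [BV1, F], that is, exactly when all its separable subspaces admit one. Raja later gave a topological characterization for arbitrary spaces [R2].

For Mosco convergence the problem reduces to the slice problem when $X$ does not contain $\ell_1$, and it is trivial when $X$ has the Schur property [BV1]. The basic result between these extremes is Borwein and Fitzpatrick's renorming of $L_1(\mu)$ for $\sigma$-finite $\mu$ [BF]. The Mackey dual and the weak topology have also been studied for their own sake [SW2, GKKM]. Our goal is to treat the renorming problem in general.

We first characterize all Banach spaces with an equivalent Mosco norm (Theorem 2.1 and Corollary 2.2). The condition is that countably many subsets of the dual ball, intersected with weak\* open sets, form a network for $\tau$. The subsets need not be convex or closed.

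This freedom leads to our central result (Theorem 3.1). If the dual ball is descriptive, as it is for every WCG space, then $X$ has an equivalent Mosco norm if and only if it has a continuous weak Hadamard smooth bump function. The proof works for every bornology, and shows that on these spaces a continuous smooth bump yields a smooth norm. For Fréchet and Gateaux smoothness this follows from [EL, R2, R3]. It is false for general spaces [H].

The Fréchet theory rests on the separable determination of Asplund spaces, and this has no counterpart here. Whether a *given* norm is Mosco is decided by separable subspaces [BV1]. Nevertheless, Theorem 4.1 gives a Hilbert generated space with no equivalent Mosco norm, all of whose separable subspaces have one. So the Mosco analog of the WCG theorem above is false.

Finally, we solve the three-space problem (Theorem 5.1). Suppose $Y$ and $X/Y$ have equivalent Mosco norms. Then so does $X$ if $Y$ does not contain $\ell_1$, or if $X/Y$ is Schur. Over every non-Schur quotient, however, there is a counterexample with $Y$ Schur. Taking the quotient to be $\ell_2$ shows that strong weak compact generation, introduced by Schlüchtermann and Wheeler [SW1], is not a three-space property (Corollary 5.3).

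We use the following notation. A *bornology* $\beta$ is an upward directed family of bounded symmetric sets covering $X$. For $W\in\beta$ put $p_W(x^*)=\sup_{h\in W}|x^*(h)|$. These seminorms define a topology $\tau_\beta$ on $X^*$. A dual norm is *$w^*$-$\tau_\beta$-Kadec* if $w^*$ and $\tau_\beta$ agree on its sphere. Equivalently, weak\* convergence of a net together with convergence of the norms implies $\tau_\beta$-convergence.

A function is *$\beta$-smooth* at a point if it has a Gateaux derivative in $X^*$ there and the difference quotients converge uniformly on each $W\in\beta$. For norms, the origin is excluded. The symmetric weakly compact sets give $\tau$ and *weak Hadamard* smoothness. A *bump* is a real function with nonempty bounded support. We abbreviate lower semicontinuous to lsc.

## 1. Preliminary Lemmas

We begin with the known facts that we need. Part (a) is [BV2, Corollary 4.5]. Parts (b) and (c) are from Proposition 1.1 and Theorem 1.4 in the arXiv version of [BV1].

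**Lemma 1.1.**

(a) *A norm is Mosco if and only if its dual is $w^*$-$\tau$-Kadec.*

(b) *The restriction of a Mosco norm to a closed subspace is Mosco.*

(c) *If $X$ does not contain $\ell_1$ and its norm is Mosco, then the weak\* and norm topologies agree on $S_{X^*}$.*

**Lemma 1.2.** *Let $\varphi=\sum_n\varphi_n$ be a uniformly convergent series of real lsc functions on a topological space. If $k_\alpha\to k$ and $\varphi(k_\alpha)\to\varphi(k)$, then $\varphi_n(k_\alpha)\to\varphi_n(k)$ for each $n$.*

**Proof.** Both $\varphi_n$ and $\varphi-\varphi_n$ are lsc. ∎

The next lemma is the obstruction in both of our counterexamples.

**Lemma 1.3.** *Let $P$ be a nonempty complete metric space and let $p\mapsto y_p\in X^*$ be weak\* continuous. Suppose that for each $p\in P$ there are $p_n\to p$ and a weakly null sequence $h_n$ with $(y_{p_n}-y_p)(h_n)=1$. Then $X$ has no equivalent Mosco norm.*

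**Proof.** Fix an equivalent norm. The function $p\mapsto\|y_p\|$ is lsc, so by Baire's theorem it is continuous at some $p$. For the corresponding sequences, $y_{p_n}\to y_p$ weak\* and $\|y_{p_n}\|\to\|y_p\|$. The convergence is not uniform on the weakly compact set $\{h_n\}\cup\{0\}$. Apply Lemma 1.1(a). ∎

The last lemma says that the Kadec property passes from a compact set to its closed convex hull.

**Lemma 1.4.** *Let $L$ be a weak\* compact set whose weak\* closed convex hull is $B_{X^*}$. Suppose the identity $(L,w^*)\to(L,\tau_\beta)$ is continuous at each point of $L\cap S_{X^*}$. Then the dual norm is $w^*$-$\tau_\beta$-Kadec.*

**Proof.** Let $x_\alpha^*\to x^*$ weak\* in $S_{X^*}$. It suffices to show that every such net has a subnet converging to $x^*$ in $\tau_\beta$.

Write $r(\sigma)$ for the barycenter of a Radon probability $\sigma$ on $L$, and choose $\nu_\alpha$ with $r(\nu_\alpha)=x_\alpha^*$. Passing to a subnet, we have $\nu_\alpha\to\nu$ weak\* in $C(L)^*$, and $r(\nu)=x^*$. Since
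$$1=\|x^*\|\le\int\|l\|\,d\nu(l),$$
the measure $\nu$ is carried by the Borel set $L\cap S_{X^*}$.

Fix $W\in\beta$ with $W\subset RB_X$, and fix $\varepsilon>0$. Choose a compact set $H\subset L\cap S_{X^*}$ with $\nu(H)>1-\varepsilon$. By hypothesis, $H$ is covered by finitely many open subsets $O_i$ of $L$, with points $l_i$ such that $p_W(l-l_i)\le\varepsilon$ for $l\in O_i$. Take continuous functions $g_i\ge0$ on $L$, supported in $O_i$, whose sum $g$ is at most $1$ and equals $1$ on $H$. Every Radon probability $\sigma$ on $L$ satisfies
$$p_W\Big(r(\sigma)-\sum_i\sigma(g_i)\,l_i\Big)\le\varepsilon+R\,\sigma(1-g). \tag{1.1}$$
Apply (1.1) to $\nu_\alpha$ and to $\nu$. Since $\nu_\alpha(g_i)\to\nu(g_i)$ and $\nu(1-g)<\varepsilon$, we obtain
$$\limsup_\alpha p_W(x_\alpha^*-x^*)\le2(1+R)\varepsilon.$$
As $W$ and $\varepsilon$ were arbitrary, the subnet converges in $\tau_\beta$. ∎

## 2. A Characterization of Spaces with Mosco Norms

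Let $K\subset X^*$ be weak\* compact. We call $K$ *norming* if $x\mapsto\sup_{k\in K}|k(x)|$ is an equivalent norm on $X$. A *$\tau_\beta$-control* on $K$ is a bounded weak\* lsc function $\varphi:K\to\mathbb R$ such that, for nets in $K$,
$$k_\alpha\xrightarrow{w^*}k\ \text{ and }\ \varphi(k_\alpha)\to\varphi(k)\quad\text{imply}\quad k_\alpha\xrightarrow{\tau_\beta}k.$$

Condition (b) below, and the passage from it to an lsc function, come from Raja's work on Kadec norms [R1]. For the norm topology, the equivalence with (a) belongs to the theory of dual locally uniformly rotund renormings [R2, MOTV]. Rotundity cannot serve in general, since $\ell_1(\omega_1)$ has a Mosco norm and no equivalent Gateaux smooth norm. Lemma 1.4 takes its place.

**Theorem 2.1.** *Let $X$ be a Banach space, let $\beta$ be a bornology on $X$, and let $K\subset X^*$ be weak\* compact and norming. The following are equivalent.*

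(a) *$X$ has an equivalent norm whose dual is $w^*$-$\tau_\beta$-Kadec.*

(b) *There are sets $A_n\subset K$, $n\in\mathbb N$, such that for each $x^*\in K$ and each $\tau_\beta$-neighborhood $V$ of $x^*$, some $n$ and some weak\* open set $O$ satisfy $x^*\in A_n\cap O\subset V$.*

(c) *There is a $\tau_\beta$-control on $K$.*

*If $\varphi$ is a control with values in $[1,2]$, then a norm as in (a) is*
$$|||x|||=\sup_{k\in K}\frac{|k(x)|}{\varphi(k)}. \tag{2.1}$$

**Proof.** (a) ⇒ (b): Using the norm in (a), put $A_r=\{k\in K:\|k\|\le r\}$ for rational $r$. Suppose (b) fails for $x^*$ and $V$. For each rational $r>\|x^*\|$ and each weak\* open $O\ni x^*$, choose a point of $(A_r\cap O)\setminus V$. This gives a net outside $V$ that converges weak\* to $x^*$. By lower semicontinuity its norms converge to $\|x^*\|$, contradicting (a).

(b) ⇒ (c): With closures taken in the weak\* topology, define
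$$\varphi=\sum_n2^{-n}\mathbf 1_{K\setminus\overline{A_n}}.$$
Suppose $k_\alpha\to k$ weak\* and $\varphi(k_\alpha)\to\varphi(k)$. Let $V=\{y:p_W(y-k)\le\varepsilon\}$, which is weak\* closed. Choose $n$ and $O$ with $k\in A_n\cap O\subset V$. By Lemma 1.2, eventually
$$k_\alpha\in\overline{A_n}\cap O\subset\overline{A_n\cap O}\subset V.$$

(c) ⇒ (a): After an increasing affine change of values, we may assume $1\le\varphi\le2$. The set
$$L=\{\pm k/t:k\in K,\ \varphi(k)\le t\le2\}$$
is weak\* compact because $\varphi$ is lsc. By the bipolar theorem, its weak\* closed convex hull is the dual ball of the equivalent norm (2.1). We check the hypothesis of Lemma 1.4 for this norm.

Let $l_\alpha=\pm k_\alpha/t_\alpha\in L$ converge weak\* to a point $l$ with $|||l|||=1$. Any subnet has a further subnet on which the sign is constant, $k_\alpha\to k$ weak\*, and $t_\alpha\to t\ge\varphi(k)$. Then $l=\pm k/t$, so $|||k|||=t$. Since $k/\varphi(k)\in L$, we also have $|||k|||\le\varphi(k)$. Hence $t=\varphi(k)$, and
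$$\varphi(k)\le\liminf_\alpha\varphi(k_\alpha)\le\limsup_\alpha\varphi(k_\alpha)\le t=\varphi(k).$$
Thus $k_\alpha\to k$ in $\tau_\beta$, and so $l_\alpha\to l$ in $\tau_\beta$ along the further subnet. It follows that the original net converges in $\tau_\beta$. Lemma 1.4 completes the proof. ∎

By Lemma 1.1(a), this answers the renorming problem.

**Corollary 2.2.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ has an equivalent Mosco norm.*

(b) *There are countably many sets $A_n\subset B_{X^*}$ such that every relatively $\tau$-open subset of $B_{X^*}$ is a union of sets $A_n\cap O$ with $O$ weak\* open.*

(c) *Some weak\* compact norming set carries a $\tau$-control.*

**Example 2.3.** A space $X$ is *strongly weakly compactly generated* (SWCG) if it has a weakly compact set $W_0$ with the following property: for every weakly compact $W$ and every $\varepsilon>0$, some $n$ satisfies $W\subset nW_0+\varepsilon B_X$. Reflexive spaces, separable Schur spaces and $L_1[0,1]$ are SWCG [SW1].

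Every closed subspace of an SWCG space has an equivalent Mosco norm. This is essentially the argument of [BF]. By [DFJP], there are a reflexive space $R$ and an operator $J:R\to X$ with $W_0\subset J(B_R)$. Give $R^*$ an equivalent locally uniformly rotund norm $|\cdot|$ (see [DGZ]). If $x_\alpha^*\to x^*$ weak\* in $B_{X^*}$ and $|J^*x_\alpha^*|\to|J^*x^*|$, then $J^*x_\alpha^*\to J^*x^*$ in norm. The net therefore converges uniformly on $W_0$, and hence in $\tau$. So $|J^*(\cdot)|$ is a $\tau$-control, and Lemma 1.1(b) handles subspaces.

## 3. Mosco Norms and Smooth Bump Functions

A *network* for a topological space is a family of sets such that every open set is a union of some of them. A family is *isolated* if each member misses the closure of the union of the others. A compact space is *descriptive* if it has a network that is a countable union of isolated families.

For a topology $\sigma$ on $X^*$, a dual norm is *$\sigma$-LUR* if $x_n^*\to x^*$ in $\sigma$ whenever
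$$2\|x_n^*\|^2+2\|x^*\|^2-\|x_n^*+x^*\|^2\to0. \tag{3.1}$$
Raja proved that $(B_{X^*},w^*)$ is descriptive if and only if $X^*$ has an equivalent dual $w^*$-LUR norm [R3]. This holds for all WCG spaces and, more generally, for all weakly countably determined spaces.

**Theorem 3.1.** *Suppose $(B_{X^*},w^*)$ is descriptive, and let $\beta$ be a bornology on $X$. The following are equivalent.*

(a) *$X^*$ has an equivalent dual $w^*$-$\tau_\beta$-Kadec norm.*

(b) *$X^*$ has an equivalent dual $\tau_\beta$-LUR norm.*

(c) *$X$ has an equivalent $\beta$-smooth norm.*

(d) *$X$ has a continuous $\beta$-smooth bump.*

*In particular, such a space has an equivalent Mosco norm if and only if it has a continuous weak Hadamard smooth bump.*

**Proof.** (a) ⇒ (b): Let $\|\cdot\|_1$ be the norm in (a), and let $\|\cdot\|_2$ be an equivalent dual $w^*$-LUR norm. Put $\|\cdot\|^2=\|\cdot\|_1^2+\|\cdot\|_2^2$. For any norm, the expression in (3.1) is at least $(\|x_n^*\|-\|x^*\|)^2$. So (3.1) for $\|\cdot\|$ implies (3.1) for both summands. Hence $\|x_n^*\|_1\to\|x^*\|_1$ and $x_n^*\to x^*$ weak\*, and (a) applies.

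(b) ⇒ (c): Use the norm in (b). Let $x\in S_X$, and let $x^*\in S_{X^*}$ norm $x$. Given $t_n\downarrow0$ and $h_n\in W\in\beta$, choose $x_n^*\in S_{X^*}$ norming $x+t_nh_n$. Then $x_n^*(x)\to1$, so (3.1) holds. Therefore
$$0\le\frac{\|x+t_nh_n\|-1}{t_n}-x^*(h_n)\le p_W(x_n^*-x^*)\to0.$$

(c) ⇒ (d): Compose the norm with a nonzero $C^1$ function supported in $[1,2]$.

(d) ⇒ (a): Let $b$ be the bump and put $\Omega=\{b\ne0\}$. Define $\psi=b^{-2}$ on $\Omega$ and $\psi=+\infty$ elsewhere. Then $\psi$ is lsc on $X$, and it is continuous and $\beta$-smooth on the bounded open set $\Omega$.

Put $K=B_{X^*}$. Fix a network $\mathcal N=\bigcup_m\mathcal N_m$ for $(K,w^*)$ with each $\mathcal N_m$ isolated. Fix also a base $\mathcal B$ for the metric space $\Omega$ such that each point lies in only countably many members. We will verify Theorem 2.1(b).

Fix a rational $\varepsilon\in(0,1]$. Call $z\in\Omega$ *critical* for $z^*\in K$ if
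$$z^*(v-z)\le\psi(v)-\psi(z)+\varepsilon\|v-z\|\qquad\text{for all }v\in X. \tag{3.2}$$
For $U\in\mathcal B$, let $A(U)$ be the set of functionals in $K$ that have a critical point in $U$. As in [EL], Ekeland's principle supplies critical points. We must locate one using only the members of $\mathcal N$ that contain the functional.

*Step 1: locating a critical point.* Say that $v\in X$ *refutes* $(U,N)\in\mathcal B\times\mathcal N$ if the inequality in (3.2) fails at $v$ for all $z\in U$ and all $z^*\in N$. For each pair that can be refuted, select a refuting vector $v(U,N)$.

Fix $z_0\in\Omega$. For a countable family $\mathcal S\subset\mathcal N$, let $D(\mathcal S)$ be the smallest set $D$ that contains $z_0$ and satisfies the following rule:

if $U\cap D\ne\emptyset$, $N\in\mathcal S$, and $v(U,N)$ is defined, then $v(U,N)\in D$.

This set is countable. Each of its points is reached by finitely many applications of the rule, so
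$$D(\mathcal S)=\bigcup\{D(\mathcal F):\mathcal F\subset\mathcal S\text{ finite}\}. \tag{3.3}$$

Let $x^*\in K$ and put $\mathcal S=\{N\in\mathcal N:x^*\in N\}$. This family is countable because each $\mathcal N_m$ is disjoint. Apply Ekeland's principle to $\psi-x^*$, which is bounded below, on the norm closure of $D(\mathcal S)$. We obtain $y\in\Omega\cap\overline{D(\mathcal S)}$ such that the inequality in (3.2) holds for $(z,z^*)=(y,x^*)$ and all $v\in D(\mathcal S)$.

We claim that $y$ is critical for $x^*$. Suppose the inequality fails at some $v\in X$. For this $v$, both sides are jointly continuous in $(z,z^*)\in\Omega\times(K,w^*)$. Hence $v$ refutes a pair $(U,N)$ with $y\in U$ and $N\in\mathcal S$. The open set $U$ meets $D(\mathcal S)$, so $v(U,N)\in D(\mathcal S)$. The inequality for $(y,x^*)$ fails at $v(U,N)$, which contradicts the choice of $y$.

*Step 2: a small set containing $x^*$.* Let $W\in\beta$ with $W\subset RB_X$. Choose $t>0$ such that
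$$\psi(y+th)\le\psi(y)+t\psi'(y)(h)+t\varepsilon\qquad\text{for all }h\in W.$$
Choose $U\in\mathcal B$ containing $y$ such that $\|z-y\|\le t\varepsilon$ and $|\psi(z)-\psi(y)|\le t\varepsilon$ for $z\in U$.

Let $z\in U$ be critical for $z^*\in K$, and let $h\in W$. Taking $v=y+th$ in (3.2) gives
$$\begin{aligned}
tz^*(h)&\le z^*(z-y)+\psi(y+th)-\psi(z)+\varepsilon\|y+th-z\|\\
&\le t\psi'(y)(h)+(4+R)t\varepsilon.
\end{aligned}$$
Since $W$ is symmetric, $p_W(z^*-\psi'(y))\le(4+R)\varepsilon$. By Step 1, $x^*\in A(U)$. Consequently
$$p_W(z^*-x^*)\le2(4+R)\varepsilon\qquad\text{for all }z^*\in A(U). \tag{3.4}$$
Moreover, by (3.3), $U$ meets $D(\mathcal F)$ for some finite $\mathcal F\subset\mathcal S$.

*Step 3: assembling countably many sets.* For every finite $\mathcal G\subset\mathcal N$, list the members of $\mathcal B$ that meet $D(\mathcal G)$ as $U_1(\mathcal G),U_2(\mathcal G),\dots$, allowing repetitions. For $z^*\in\bigcup\mathcal N_m$, let $N_m(z^*)$ be the member of $\mathcal N_m$ containing $z^*$.

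For finite $I\subset\mathbb N$ and $i\in\mathbb N$, let $A_{\varepsilon,I,i}$ consist of those $z^*\in K$ for which $N_m(z^*)$ is defined for all $m\in I$ and
$$z^*\in A\big(U_i(\{N_m(z^*):m\in I\})\big).$$
These sets do not depend on $x^*$ or $W$. As $\varepsilon$, $I$ and $i$ vary, they form a countable family.

Return to $x^*$, $U$ and $\mathcal F$ from Step 2. Write $\mathcal F=\{N_m(x^*):m\in I\}$ with $I$ finite, and $U=U_i(\mathcal F)$. By isolation, there is a weak\* open $O\ni x^*$ that meets no member of $\mathcal N_m$ other than $N_m(x^*)$, for each $m\in I$. Then
$$x^*\in A_{\varepsilon,I,i}\cap O\subset A(U).$$
Since $\varepsilon$ can be arbitrarily small, (3.4) gives Theorem 2.1(b). ∎

A $\tau_\beta$-LUR norm is $w^*$-LUR. Together with Raja's theorem, this gives a statement valid in all spaces.

**Corollary 3.2.** *For any Banach space $X$ and bornology $\beta$, the space $X^*$ has an equivalent dual $\tau_\beta$-LUR norm if and only if $(B_{X^*},w^*)$ is descriptive and $X$ has a continuous $\beta$-smooth bump.*

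**Remark 3.3.** For the weak Hadamard bornology, neither implication between (a) and (c) holds without a hypothesis on the dual ball. The Schur space $\ell_1(\omega_1)$ satisfies (a) and fails (c).

On the other hand, $C[0,\omega_1]$ has an equivalent Fréchet smooth norm, while its dual has no equivalent strictly convex dual norm [DGZ, Chapter VII]. It does not contain $\ell_1$. By Lemma 1.1(c), a Mosco norm would make the weak\* and norm topologies agree on the dual sphere. This would yield a dual locally uniformly rotund norm [R2], which is impossible.

## 4. Failure of Separable Reduction

We now show that the bump in Theorem 3.1 cannot be replaced by bumps on separable subspaces. A space is *Hilbert generated* if some operator from a Hilbert space has dense range in it. Such a space is WCG.

**Theorem 4.1.** *There is a Hilbert generated space of density $\aleph_1$ with the following properties.*

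(a) *Each of its separable closed subspaces has an equivalent Mosco norm and an equivalent weak Hadamard smooth norm.*

(b) *It has no equivalent Mosco norm and no continuous weak Hadamard smooth bump.*

**Proof.** Let $I$ be an infinite set. A *line* in $I\times\mathbb N$ is a row $\{\gamma\}\times\mathbb N$ or a column $I\times\{n\}$. A *matching* is a set that meets each line at most once. Let $M(I)$ be the completion of $c_{00}(I\times\mathbb N)$ under
$$\|x\|=\sup\Big\{\sum_{s\in F}|x(s)|:F\text{ is a matching}\Big\}.$$
On each line this is the supremum norm. Hence $e_{\gamma,n}\mapsto2^{-n}e_{\gamma,n}$ defines a bounded operator from $\ell_2(I\times\mathbb N)$ into $M(I)$ with dense range. Our space is $M(\omega_1)$. By Theorem 3.1, we need only prove the assertions about Mosco norms.

(a) A separable subspace lies in $M(I)$ for some countably infinite $I$. By Lemma 1.1(b) it suffices to treat this space. Enumerate its lines as $L_1,L_2,\dots$, and let $Q_m$ be restriction to the complement of $L_1\cup\dots\cup L_m$. We claim that every weakly compact $W\subset M(I)$ satisfies
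$$\lim_m\ \sup_{x\in W}\|Q_mx\|=0. \tag{4.1}$$

Otherwise these decreasing suprema stay above some $\delta>0$. We can then recursively choose $x_j\in W$ and finite matchings $F_j$ such that $\sum_{s\in F_j}|x_j(s)|>\delta$ and $F_j$ avoids every line meeting an earlier $F_i$. The union $F=\bigcup_jF_j$ is a matching, so restriction is a bounded operator $M(I)\to\ell_1(F)$. By Schur's theorem, the image of $W$ is norm compact. This is impossible, since the sets $F_j$ are disjoint. Thus (4.1) holds.

Let $K$ be the set of functions $k:I\times\mathbb N\to\{-1,0,1\}$ supported on matchings. It is a weak\* compact norming subset of the dual ball. Put
$$\varphi(k)=\sum_i2^{-i}\max_{s\in L_i}|k(s)|.$$
Suppose $k_\alpha\to k$ weak\* in $K$ and $\varphi(k_\alpha)\to\varphi(k)$. If $k$ vanishes on $L_i$, then eventually so does $k_\alpha$, by Lemma 1.2. If $k$ has a nonzero entry on $L_i$, then eventually $k_\alpha$ has that same entry, and no other on $L_i$. So for each $m$, eventually $k_\alpha=k$ on $L_1\cup\dots\cup L_m$, and then
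$$p_W(k_\alpha-k)\le2\sup_{x\in W}\|Q_mx\|.$$
By (4.1), $\varphi$ is a $\tau$-control. Corollary 2.2 gives a Mosco norm.

(b) Give $\omega_1$ the discrete topology. The injections $p:\mathbb N\to\omega_1$ form a closed subset $P$ of the completely metrizable space $\omega_1^{\mathbb N}$. The functionals
$$y_p(x)=\sum_nx(p(n),n)$$
have norm one and depend weak\* continuously on $p$.

Given $p\in P$, choose $\gamma\notin p(\mathbb N)$. Let $p_n$ agree with $p$ except that $p_n(n)=\gamma$. Then $p_n\to p$ in $P$, and $(y_{p_n}-y_p)(e_{\gamma,n})=1$. The sequence $(e_{\gamma,n})_n$ is the unit vector basis of a copy of $c_0$, so it is weakly null. Lemma 1.3 applies. ∎

## 5. The Three-Space Problem

Our final theorem determines the quotients over which Mosco renormings can always be extended.

**Theorem 5.1.**

(a) *Let $Y$ be a closed subspace of $X$, and suppose $Y$ and $X/Y$ have equivalent Mosco norms. If $Y$ does not contain $\ell_1$, or if $X/Y$ has the Schur property, then $X$ has an equivalent Mosco norm.*

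(b) *Let $Z$ be any Banach space without the Schur property. There is a Banach space $X$ of the same density, with no equivalent Mosco norm, that has a closed Schur subspace $Y$ with $X/Y$ isomorphic to $Z$.*

Every norm on a Schur space is Mosco, because there $w^*$ and $\tau$ agree on bounded subsets of the dual. So the three-space property holds over a fixed quotient $Z$ exactly when $Z$ is Schur.

For (b) we construct an auxiliary space. The use of branches and antichains as an obstruction goes back to James's tree space and to the example of Batt and Hiermeyer [BH]. Here we must also ensure that the supremum norm detects every weakly null sequence that is not norm null. We do this by grading antichains by a version of the Horton–Strahler rank.

Let $T=\bigcup_{n\ge1}\{0,1\}^n$, ordered by extension. For $s\in T$, let $T_s$ consist of $s$ and its extensions. For $c\in\{0,1\}^{\mathbb N}$, let $[c]=\{c|n:n\ge1\}$ be its branch, and let $c^{(n)}$ be $c|n$ with the last digit changed. Then $T$ is the disjoint union of $[c]$ and the mutually incomparable sets $T_{c^{(n)}}$, $n\ge1$.

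Let $\mathcal F_0$ consist of the subsets of $T$ with at most one element. Declare $F\in\mathcal F_{j+1}$ if there is a $c$, called a *spine* of $F$, such that
$$F\cap[c]=\emptyset\qquad\text{and}\qquad F\cap T_{c^{(n)}}\in\mathcal F_j\ \text{ for all }n.$$
By induction, each $\mathcal F_j$ contains the singletons, is closed under taking subsets, and consists of antichains.

Write $|x|(F)=\sum_{s\in F}|x(s)|$, and define
$$N_j(x)=\sup_{F\in\mathcal F_j}|x|(F),\qquad\|x\|=\sum_{j\ge0}2^{-j}N_j(x).$$
Thus $N_0$ is the supremum norm. Let $E$ be the closure of $c_{00}(T)$ in the Banach space of functions with finite norm.

**Lemma 5.2.**

(a) *For each $c$, the sequence $(e_{c|n})_n$ is weakly null in $E$.*

(b) *The functionals $y_c(x)=\sum_nx(c^{(n)})$ have norm at most $2$ and depend weak\* continuously on $c$. Each $y_c$ vanishes on the vectors $e_{c|n}$. If $d$ first differs from $c$ at place $n$, then $y_d(e_{c|n})=1$.*

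(c) *If $x_n$ is weakly null in $E$ and $N_0(x_n)\to0$, then $\|x_n\|\to0$.*

**Proof.** (a) An antichain meets a branch at most once. So $N_0\le\|\cdot\|\le2N_0$ on vectors supported in $[c]$, and the sequence is equivalent to the unit vector basis of $c_0$.

(b) The set $\{c^{(n)}:n\ge1\}$ belongs to $\mathcal F_1$, which gives the bound. Each function $c\mapsto y_c(e_s)$ is locally constant, which gives continuity. Finally, no $c^{(n)}$ lies in $[c]$, while $d^{(n)}=c|n$.

(c) We prove by induction on $j$ that $N_j(x_n)\to0$. Suppose this holds for $j$ and fails for $j+1$. Passing to a subsequence, we find $\delta>0$ and finite sets $F_n\in\mathcal F_{j+1}$ with $|x_n|(F_n)>2\delta$, whose spines $c_n$ converge to some $c$.

Fix $m$. For large $n$ we have $c_n|m=c|m$, and so $F_n\cap T_{c^{(i)}}\in\mathcal F_j$ for $i\le m$. Also, $F_n$ meets $[c]$ at most once. Thus, for all large $n$,
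$$|x_n|\Big(F_n\cap\bigcup_{i>m}T_{c^{(i)}}\Big)\ge2\delta-mN_j(x_n)-N_0(x_n)>\delta. \tag{5.1}$$
Using (5.1) repeatedly, choose increasing sequences $m_l$, $n_l$ and finite sets $G_l\in\mathcal F_{j+1}$ such that
$$G_l\subset\bigcup_{m_l<i\le m_{l+1}}T_{c^{(i)}}\qquad\text{and}\qquad|x_{n_l}|(G_l)>\delta.$$
Then $G=\bigcup_lG_l$ belongs to $\mathcal F_{j+2}$, with spine $c$. Restriction is therefore a bounded operator $E\to\ell_1(G)$. Schur's theorem gives $|x_n|(G)\to0$, a contradiction. This completes the induction.

Now $E$ embeds diagonally in the $\ell_1$-sum of the completions of $(E,2^{-j}N_j)$, and each component of $x_n$ tends to zero in norm. If $\|x_n\|\not\to0$, some subsequence would be a small perturbation of a disjointly supported sequence bounded away from zero. It would then be equivalent to the unit vector basis of $\ell_1$, which is not weakly null. ∎

**Proof of Theorem 5.1.** (a) Let $\rho:X^*\to Y^*$ be restriction. Take equivalent dual $w^*$-$\tau$-Kadec norms $|\cdot|_1$ on $Y^*$ and $|\cdot|_2$ on $Y^\perp=(X/Y)^*$.

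Suppose first that $Y$ does not contain $\ell_1$. As in three-space arguments for rotund renormings (see [MOTV]), use the Bartle–Graves theorem to choose a norm continuous right inverse $\sigma$ of $\rho$. Put $\pi(x^*)=x^*-\sigma(\rho x^*)\in Y^\perp$. For rational $r,s$, define
$$A_{r,s}=\{x^*\in B_{X^*}:|\rho x^*|_1\le r,\ |\pi(x^*)|_2\le s\}.$$
Suppose these sets fail Theorem 2.1(b) for some $x^*$ and some $\tau$-neighborhood $V$. As in the proof of that theorem, there is a net $x_\alpha^*\notin V$ converging weak\* to $x^*$ with
$$\limsup_\alpha|\rho x_\alpha^*|_1\le|\rho x^*|_1,\qquad\limsup_\alpha|\pi(x_\alpha^*)|_2\le|\pi(x^*)|_2.$$
By Lemma 1.1(c), $\rho x_\alpha^*\to\rho x^*$ in norm, and so $\sigma(\rho x_\alpha^*)\to\sigma(\rho x^*)$ in norm. Hence $\pi(x_\alpha^*)\to\pi(x^*)$ weak\*. By the choice of $|\cdot|_2$, this convergence is uniform on weakly compact subsets of $X/Y$, and therefore on those of $X$. Adding the two parts gives $x_\alpha^*\to x^*$ in $\tau$, a contradiction.

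Suppose next that $X/Y$ is Schur. Let $q$ be the quotient map and let $W\subset X$ be weakly compact. Then $q(W)$ is norm compact, so by the Bartle–Graves theorem $q(W)=q(C)$ for some norm compact $C\subset X$. Consequently
$$W\subset C+\big((W-C)\cap Y\big),$$
and the second summand is weakly compact in $Y$. Bounded weak\* convergent nets converge uniformly on $C$. It follows that $x^*\mapsto|\rho x^*|_1$ is a $\tau$-control on $B_{X^*}$.

(b) Since $Z$ is not Schur, it contains a normalized weakly null basic sequence. Index this sequence as $(z_s)_{s\in T}$. Let $E_Z$ be the closed span of the vectors $u_s=(e_s,z_s)$ in $E\oplus Z$. The coefficient functionals of $(z_s)$ are uniformly bounded, so there is a constant $C$ with
$$N_0(x)\le C\|z\|\qquad\text{for all }(x,z)\in E_Z. \tag{5.2}$$

We now use the kernel construction that Castillo and González employed for the Dunford–Pettis property [CG]. Take a surjective operator $Q:\ell_1(I)\to Z$, where $|I|$ is the density of $Z$. Put
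$$X=\ell_1(I)\oplus E_Z,\qquad Y=\{(a,x,z)\in X:Qa+z=0\}.$$
The operator $(a,x,z)\mapsto Qa+z$ is onto, so $X/Y$ is isomorphic to $Z$.

To see that $Y$ is Schur, let $(a_n,x_n,w_n)$ be weakly null in $Y$. Then $a_n\to0$ in norm, and so $w_n=-Qa_n\to0$. By (5.2) and Lemma 5.2(c), $x_n\to0$ as well.

Regard each $y_c$ as a functional on $X$ through the $E$-coordinate. For every $c$, the sequence $(u_{c|n})_n$ is weakly null, since both its components are. Let $d_n$ be $c$ with the $n$th digit changed. Then $d_n\to c$ and $(y_{d_n}-y_c)(u_{c|n})=1$. By Lemma 1.3, $X$ has no equivalent Mosco norm. ∎

The same example settles several other three-space problems. A regular topological space is an *$\aleph_0$-space* if it has a countable family $\mathcal K$ of subsets such that, whenever a compact set $W$ lies in an open set $O$, some $N\in\mathcal K$ satisfies $W\subset N\subset O$.

**Corollary 5.3.** *There is a separable Banach space $X$ with a closed Schur subspace $Y$ and $X/Y$ isomorphic to $\ell_2$, such that each of the following properties holds for $Y$ and $X/Y$ and fails for $X$:*

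(a) *having an equivalent Mosco norm;*

(b) *having an equivalent weak Hadamard smooth norm, or a continuous weak Hadamard smooth bump;*

(c) *being SWCG, or embedding isomorphically in an SWCG space;*

(d) *being an $\aleph_0$-space in the weak topology.*

**Proof.** Take $Z=\ell_2$ in Theorem 5.1(b). This gives (a), and Theorem 3.1 gives (b). Part (c) follows from Example 2.3.

Separable Schur spaces and $\ell_2$ are $\aleph_0$-spaces in their weak topologies [GKKM]. Suppose $X$ were one, with family $\mathcal K$. The weakly compact set $W_c=\{u_{c|n}:n\ge1\}\cup\{0\}$ lies in $\ker y_c$. So there is $N_c\in\mathcal K$ with
$$W_c\subset N_c\subset\{x\in X:|y_c(x)|<1\}.$$
If $d\ne c$, then $y_d$ takes the value $1$ on $W_c$, and hence $N_d\ne N_c$. This contradicts the countability of $\mathcal K$. ∎
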